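# Multiplicative Free Deconvolution and Convolutions of Information-Plus-Noise Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryan and Debbah showed that deconvolution by a Marchenko–Pastur law turns the addition of noise to a large rectangular matrix into additive free convolution. We replace that law by an arbitrary distribution $\nu$ of mean one, and determine when the resulting formulas preserve compactly supported probability measures on $[0,\infty)$. For white and for coloured noise, the answers are explicit conditions on the $S$-transform of $\nu$. The general binary operation preserves these measures if and only if $S_\nu$ is a geometric mixture of Marchenko–Pastur $S$-transforms and pairs of point masses are sent to such measures. This gives an infinite-dimensional family of convolutions containing the free and the rectangular free convolutions. As an application, the scale mixtures of the symmetric Boolean $s$-stable law are closed under free convolution exactly when $1\le s\le2$.

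## 1 Introduction

Free deconvolution is a tool for recovering the spectrum of a signal from noisy observations. The basic model is
$$W_n=\tfrac1N(R_n+\sigma X_n)(R_n+\sigma X_n)^*,$$
where $R_n$ and $X_n$ are independent $n\times N$ matrices, $X_n$ is standard Gaussian, and $n/N\to c$. Dozier and Silverstein [9] expressed the limit eigenvalue distribution $\mu_W$ of $W_n$ through the limit $\mu_\Gamma$ of $\frac1NR_nR_n^*$. For compactly supported limits, Ryan and Debbah [14] brought the answer to the form
$$\mu_W=\big((\mu_\Gamma\oslash\mu_c)\boxplus\delta_{\sigma^2}\big)\boxtimes\mu_c. \tag{1.1}$$
Here $\mu_c$ is the Marchenko–Pastur law and $\oslash$ is multiplicative free deconvolution. Their theorem 3.4 treats general $R$-diagonal noise by deconvolving both summands. Benaych-Georges [5] connected this identity with his rectangular free convolution [4].

The intermediate object in (1.1) is only a sequence of moments. For instance, $\delta_1\oslash\mu_c$ has variance $-c$. The outcome is nevertheless a probability measure, because it comes from a matrix model. This paper determines which property of $\mu_c$ is responsible, and which other laws share it.

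Let $\mathcal P$ be the set of compactly supported probability measures on $\mathbb R_+=[0,\infty)$. By a *distribution* we mean any real sequence of moments of at most exponential growth. Fix a distribution $\nu$ with first moment $1$, and put
$$\mu_1\boxplus_\nu\mu_2=\big((\mu_1\oslash\nu)\boxplus(\mu_2\oslash\nu)\big)\boxtimes\nu .$$
We study three properties of $\nu$. They correspond to white, coloured and general noise.

- **(I)** $((\mu\oslash\nu)\boxplus\delta_t)\boxtimes\nu\in\mathcal P$ for all $\mu\in\mathcal P$ and $t\ge0$.
- **(II)** $((\mu\oslash\nu)\boxplus\lambda)\boxtimes\nu\in\mathcal P$ for all $\mu,\lambda\in\mathcal P$.
- **(III)** $\mu_1\boxplus_\nu\mu_2\in\mathcal P$ for all $\mu_1,\mu_2\in\mathcal P$.

Write
$$\varphi(w)=1/S_\nu(w),\qquad f(w)=w\varphi(w),\qquad T(w)=(1+w)\varphi(w).$$
A germ at $0$ will be called a *Pick function* if it continues analytically to $(\mathbb C\setminus\mathbb R)\cup(-1,\delta)$ for some $\delta>0$, is real on the interval, and has nonnegative imaginary part on $\mathbb C^+$. Recall that $S_{\mu_c}(w)=1/(1+cw)$. We call $\nu$ a *geometric mixture* if
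$$\varphi(w)=\exp\int\log(1+cw)\,d\rho(c) \tag{1.2}$$
for a positive measure $\rho$ on $(0,1]$ of total mass $r\le1$. Our main result is the following.

**Theorem 1.1.** *Let $\nu$ be a distribution with first moment $1$.*

1. *(I) holds if and only if $f'$ and $T'$ are Pick functions and $\varphi>0$ on $(-1,0)$.*
2. *(II) holds if and only if $\nu$ is a geometric mixture and $f'$ is a Pick function.*
3. *(III) holds if and only if $\nu$ is a geometric mixture and $\delta_1\boxplus_\nu\delta_b\in\mathcal P$ for every $b>0$.*

*Moreover, (III) implies (II), (II) implies (I), and (I) implies $\nu\in\mathcal P$.*

Parts 1 and 2 are closed-form descriptions. Part 3 reduces a nonlinear problem on all pairs of measures to a one-parameter test. That test is equivalent to an inequality for $\arg f$, given in theorem 3.5.

Under (III), $\boxplus_\nu$ is a convolution: it is commutative and associative, has unit $\delta_0$, and commutes with dilations. Its law of large numbers has limit $\nu$, so different $\nu$ give different convolutions. The choice $\nu=\delta_1$ gives $\boxplus$. The choices $\nu=\mu_c$, $0<c\le1$, give the rectangular convolutions, acting on squared singular values. To our knowledge these were the only known examples. There are many more.

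**Theorem 1.2.**

1. *Let $\varphi(w)=(1+cw)^r$ with $c,r>0$. Each of (I), (II), (III) holds if and only if $c\le1$ and $r\le1$.*
2. *Fix a compact interval $J\subset(0,1)$. Then (III) holds for (1.2) whenever $\rho$ has a density supported in $J$ with sufficiently small $C^1(\mathbb R)$ norm.*
3. *(I) does not imply (II), and (II) does not imply (III).*

Positivity therefore does not single out the Marchenko–Pastur laws. What singles them out is a consequence of Weyl's inequality: weak noise moves the spectrum only a little.

**Theorem 1.3.** *Assume (I). The support of $((\delta_1\oslash\nu)\boxplus\delta_t)\boxtimes\nu$ shrinks to $\{1\}$ as $t\downarrow0$ if and only if $\nu=\delta_1$ or $\nu=\mu_c$ with $0<c\le1$.*

Some related work should be mentioned. The linearizing transform (2.1) below is the rectangular $R$-transform of [4, 5], with its quadratic polynomial replaced by $T$. For $T(w)=(1+w)^{p/2}$, $p$ even, it gives Bonnin's tensorial free convolution [8]. Bonnin observes that this operation need not preserve positivity. By theorem 1.2, it preserves $\mathcal P$ exactly for $p=2$ and $p=4$. The classical counterpart of our subject is the passage from Kingman's radial convolutions [11] to Urbanik's generalized convolutions [16]. Those operations are bilinear, so reduction to point masses is automatic for them.

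The proof of part 1 of theorem 1.1 adapts the positive minimum principle for Markov generators. Parts 2 and 3 use analytic subordination, developed for $\boxplus$ by Voiculescu and Biane [7], by Belinschi and Bercovici [3], and for the rectangular convolution in [2]. We have no operator model to start from, and construct the subordination functions by a degree argument.

Section 2 collects notation and elementary lemmas. Section 3 outlines the proof of theorem 1.1 and then supplies the details. Section 4 proves theorems 1.2 and 1.3. Section 5 removes the restriction to compact support from $\boxplus_\nu$ and gives the application to Boolean stable laws.

## 2 Notation and preliminaries

For a distribution $\mu$, let $M_\mu(z)=\sum_{k\ge1}m_kz^k$ be its moment series. The $R$-series is defined by $R_\mu(z(1+M_\mu(z)))=M_\mu(z)$. When $m_1\ne0$,
$$wS_\mu(w)=R_\mu^{-1}(w)=(1+w)M_\mu^{-1}(w).$$
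The operation $\boxplus$ adds $R$-series, while $\boxtimes$ and $\oslash$ multiply and divide $S$-transforms [13]. Also $\delta_0\oslash\nu=\delta_0\boxtimes\nu=\delta_0$. It follows that $C_\mu:=R_{\mu\oslash\nu}$ is determined by
$$C_\mu\big(zT(M_\mu(z))\big)=M_\mu(z). \tag{2.1}$$
For example, $C_\nu(u)=u$ and $C_{\delta_b}(u)=f^{-1}(bu)$. The law of large numbers mentioned above is the limit $nC_\mu(u/n)\to u$ for $\mu$ of mean one.

In each of (I)–(III), the moment series $M$ of the outcome is the unique germ with
$$M(z)=(C_\mu+D)\big(zT(M(z))\big),\qquad M(0)=0, \tag{2.2}$$
where $D(u)$ is $tu$, $R_\lambda(u)$ or $C_{\mu_2}(u)$. Each coefficient of $M$ is a polynomial in finitely many moments of the inputs. If $D=\varepsilon D_1+O(\varepsilon^2)$, differentiation of (2.1) and (2.2) gives
$$M=M_\mu+\varepsilon g+O(\varepsilon^2),\qquad g=\frac{D_1(u)}{u}\,z\frac{du}{dz},\qquad u=zT(M_\mu(z)). \tag{2.3}$$

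We will repeatedly use a consequence of Stieltjes' theorem. If the moments of positive measures on $\mathbb R_+$ converge to a sequence of at most exponential growth, that sequence comes from a compactly supported positive measure on $\mathbb R_+$.

Put $\Omega=(\mathbb C\setminus\mathbb R)\cup(-1,0)$. Arguments of points of $\mathbb C^+$ are taken in $(0,\pi)$. The next lemma is standard.

**Lemma 2.1.** *If $\mu\in\mathcal P\setminus\{\delta_0\}$, then $M=M_\mu$ maps $\mathbb C\setminus\mathbb R_+$ into $\Omega$, and*
$$M(z)\in\mathbb C^+,\qquad \arg z\le\arg M(z)-\arg(1+M(z))\qquad(z\in\mathbb C^+). \tag{2.4}$$
*Conversely, a distribution whose moment series continues to $\mathbb C^+$ and satisfies (2.4) belongs to $\mathcal P$.*

*Proof.* Put $F(x)=x/(1+M(1/x))$, extending $M$ to $\mathbb C^-$ by reflection. Given $M(\mathbb C^+)\subset\mathbb C^+$, the inequality in (2.4) says that $\operatorname{Im}F(x)\ge\operatorname{Im}x$ on $\mathbb C^+$. This holds exactly when $1/F$ is the Cauchy transform of a probability measure $\mu$ on $\mathbb R$. In that case $M(1/x)=\int y\,(x-y)^{-1}d\mu(y)$. By Stieltjes inversion, the sign of $\operatorname{Im}M$ expresses that $y\,d\mu(y)$ is a positive measure. The same formula shows $-1<M(z)<0$ for $z<0$. $\square$

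If $f'$ is a Pick function, then so is
$$\varphi(w)=\int_0^1f'(sw)\,ds. \tag{2.5}$$
Hence either $\varphi\equiv1$ or $\varphi(\mathbb C^+)\subset\mathbb C^+$. In both cases $f$ omits $\mathbb R_+$ on $\mathbb C^+$.

**Lemma 2.2.** *Suppose that $f'$ is a Pick function, that $\varphi>0$ on $(-1,0)$, and that $\operatorname{Im}(f'/f)\le0$ on $\mathbb C^+$. Then $\nu$ is a geometric mixture.*

*Proof.* We have $-f'/f=-1/w-\varphi'/\varphi$. Removing the atom at $0$ from the Nevanlinna representation of this function gives $\operatorname{Im}(\varphi'/\varphi)\le0$. So $\arg\varphi(x+iy)\in[0,\pi)$ is nonincreasing in $x$.

This harmonic function is therefore the Poisson integral of $\pi\theta$, with $\theta:\mathbb R\to[0,1]$ nonincreasing. Since $\theta$ vanishes on $(-1,0)$, it vanishes on $(-1,\infty)$. Thus $\theta(x)=\rho(\{c:1+cx<0\})$ almost everywhere, for a measure $\rho$ on $(0,1]$ of mass at most one. Hence $\arg\varphi(w)=\int\arg(1+cw)\,d\rho(c)$, and $\varphi(0)=1$ gives (1.2). $\square$

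For a geometric mixture, $\varphi$ is analytic and nonzero off $(-\infty,-1]$, and bounded on bounded sets. For $v\in\mathbb C^+$, the arguments of $T(v)$ and $f(v)$ are
$$A(v)=\arg(1+v)+\int\arg(1+cv)\,d\rho(c),\qquad B(v)=\arg v+\int\arg(1+cv)\,d\rho(c).$$
They satisfy
$$0<A(v)<B(v)\le\arg v+\arg(1+v)<2\pi. \tag{2.6}$$
Extend $B$ to $\Omega$ as the argument of $f$ in $(0,2\pi)$. Then $B=\pi$ on $(-1,0)$, and $B(\bar v)=2\pi-B(v)$.

**Lemma 2.3.** *For a geometric mixture, the following hold on $\mathbb C^+$.*

1. *$A$ and $B$ have negative derivatives with respect to $\operatorname{Re}v$, and tend to $0$ as $\operatorname{Re}v\to+\infty$. In particular $f'/f\in\mathbb C^-$.*
2. *$A(v-s)\ge B(v)$ for $s\ge1$.*
3. *$B(v_1+v_2)\ge\min(B(v_1),B(v_2))$.*

*Proof.* Parts 1 and 2 follow term by term from the definitions. So does $B(tv)\ge B(v)$ for $t\ge1$. If $\arg v_1\le\arg v_2$, then $v_1+v_2=tv_1-s$ with $t>1$ and $s\ge0$. This gives part 3. $\square$

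## 3 Proof of theorem 1.1

We state five intermediate results, deduce theorem 1.1 from them, and then prove them in turn. The necessary conditions come from perturbing measures with one or two atoms.

**Theorem 3.1.** *If one of (I), (II), (III) holds, then $f'$ and $T'$ are Pick functions and $\varphi>0$ on $(-1,0)$. If (II) or (III) holds, then $\nu$ is a geometric mixture.*

For white noise the moments solve an autonomous differential equation. It is then enough to examine the boundary of the moment space.

**Theorem 3.2.** *If $f'$ and $T'$ are Pick functions and $\varphi>0$ on $(-1,0)$, then (I) holds.*

In the next three theorems, $\nu$ is a geometric mixture. The inputs $\mu_1,\mu_2$ are probability measures with finite support in $(0,\infty)$. To treat (II) and (III) together, put $\varphi_1=\varphi$ and
$$(\varphi_2,r_2)=(1,0)\ \text{ for (II), where }\mu_2=\lambda;\qquad(\varphi_2,r_2)=(\varphi,r)\ \text{ for (III)}.$$
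For $z_j\in\mathbb C\setminus\mathbb R_+$, write
$$w_j=M_{\mu_j}(z_j),\qquad u_j=z_j(1+w_j)\varphi_j(w_j).$$
By (2.4), when $z_j\in\mathbb C^+$ the number $u_j$ has an argument in $(0,\arg w_j+\arg\varphi_j(w_j)]$. By symmetry, $u_j$ never lies in $\mathbb R_+$, and $\alpha=\arg u_j\in(0,2\pi)$ satisfies
$$\alpha\le B(w_j)\ \text{ if }w_j\in\mathbb C^+,\qquad\alpha=\pi\ \text{ if }w_j\in(-1,0),\qquad\alpha\ge B(w_j)\ \text{ if }w_j\in\mathbb C^-. \tag{3.1}$$
Consider the analytic curve
$$\mathcal X=\{(z_1,z_2)\in(\mathbb C\setminus\mathbb R_+)^2:\ u_1=u_2,\ \ w:=w_1+w_2\in\mathbb C^+,\ \ \alpha>A(w)\}.$$
On $\mathcal X$, put $u=u_1=u_2$ and $z=u/T(w)$.

For small $z$, the equations $u_1=u_2=zT(w)$ have a unique solution near $(0,0)$. It is given by real power series $z_j=z+O(z^2)$. By (2.2), $w=M(z)$ is then the moment series of the outcome. We call this the *local solution*. For $z$ in a small upper half-disc it lies in $\mathcal X$. Let $\mathcal D$ be the connected component of $\mathcal X$ containing these points.

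**Theorem 3.3.** *If $B(w)\ge\alpha$ on $\mathcal D$, then the outcome belongs to $\mathcal P$.*

There are two ways to verify this inequality. The first is direct.

**Theorem 3.4.** *If $0\le\arg f'<(1-r_2)\pi$ on $\mathbb C^+$, then $B(w)\ge\alpha$ on $\mathcal X$.*

The second compares the inputs with point masses. Let
$$\mathcal S=\{(v_1,v_2)\in\Omega^2:\ v:=v_1+v_2\in\mathbb C^+,\ \ B(v_1)=B(v_2)>A(v)\}.$$
On $\mathcal S$ the number $b=f(v_2)/f(v_1)$ is positive. Call a component of $\mathcal S$ *principal* if it contains a sequence tending to $(0,0)$ along which $b$ is bounded.

**Theorem 3.5.** *If $\delta_1\boxplus_\nu\delta_b\in\mathcal P$ for all $b>0$, then*
$$B(v_1+v_2)\ge B(v_1)\quad\text{on every principal component of }\mathcal S. \tag{3.2}$$
*Moreover, (3.2) implies $B(w)\ge\alpha$ on $\mathcal D$.*

Theorem 1.1 now follows. Theorem 3.1 gives necessity in all three parts, and theorem 3.2 completes part 1. For inputs with finite support in $(0,\infty)$, theorems 3.3 and 3.4 give sufficiency in part 2, and theorems 3.3 and 3.5 give it in part 3. Every measure in $\mathcal P$ is a limit in moments of such inputs, so sufficiency holds in general.

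Theorem 3.1 and part 2 show that (III) implies (II). Clearly (II) implies (I). Taking $\mu=\delta_0$ and $t=1$ in (I) gives $\nu\in\mathcal P$.

### 3.1 The proof of theorem 3.1

Under each of the three properties, we may use (2.3) with $D_1(u)=u$, by taking $\delta_\varepsilon$ as the second input. Under (II) or (III), we may also use $D_1(u)=u/(a-u)$ for any $a>0$, by taking $(1-\varepsilon)\delta_0+\varepsilon\delta_{1/a}$. Denote the outcome by $\tau_\varepsilon\in\mathcal P$. We will use the identity
$$\frac1{1-zx}=\frac1{1-z}+\frac{z(x-1)}{(1-z)^2}+\frac{z^2(x-1)^2}{(1-z)^2(1-zx)}. \tag{3.3}$$

First take $\mu=\delta_1$, and integrate (3.3) against $(\tau_\varepsilon-\mu)/\varepsilon$. The positive measures $\varepsilon^{-1}(x-1)^2d\tau_\varepsilon$ then converge in moments, and the limit has at most exponential growth because $g$ is analytic. So the limit is a compactly supported positive measure $\kappa$ on $\mathbb R_+$. With $w=z/(1-z)$ we have $u=f(w)$, and (2.3) gives
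$$\frac{D_1(f(w))}{f(w)}f'(w)=\frac{(1-z)^2}{z}g(z)=\gamma+\int\frac{z}{1-zx}\,d\kappa(x),\qquad\gamma\in\mathbb R. \tag{3.4}$$
The right side is a Pick function of $w$. Taking $D_1(u)=u$ shows that $f'$ is a Pick function. In particular, $\varphi$ and $T$ continue to $\Omega$.

Next take $\mu=(1-p)\delta_0+p\delta_1$ with $0<p<1$, and $D_1(u)=u$. Multiply (3.3) by $zx$ and argue in the same way with the positive measures $\varepsilon^{-1}x(x-1)^2d\tau_\varepsilon$. Now $w=pz/(1-z)$ and $u=wT(w)/(p+w)$. We obtain
$$T'(w)+\frac{pT'(w)}w+\frac{pT(w)}{w^2}=\frac{(1-z)^2}{pz^3}g(z)=\frac{\gamma_0}{z^2}+\frac{\gamma_1}z+\int\frac{d\kappa_p(x)}{1-zx}, \tag{3.5}$$
with real $\gamma_0,\gamma_1$ and a compactly supported positive measure $\kappa_p$ on $\mathbb R_+$.

Since $1/z=1+p/w$, the first two terms on the right form a real polynomial in $1/w$. Subtracting the principal part at $w=0$ from the left side therefore leaves a function with nonnegative imaginary part on $\mathbb C^+$. That principal part is $p(w^{-2}+2T'(0)w^{-1})$. Letting $p\to0$ shows that $T'$ is a Pick function.

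Now let $w\downarrow-p$ in (3.5), so that $z\to-\infty$. This gives $T(-p)/p=\kappa_p(\{0\})\ge0$. Thus $\varphi\ge0$ on $(-1,0)$. By (2.5), $\varphi$ is nondecreasing there. It is also analytic and not identically zero, so it is positive.

Finally, under (II) or (III), formula (3.4) shows that $f'/(a-f)$ is a Pick function for each $a>0$. Letting $a\to0$ gives $\operatorname{Im}(f'/f)\le0$ on $\mathbb C^+$, and lemma 2.2 applies. $\square$

### 3.2 The proof of theorem 3.2

The maps in (I) form a semigroup in $t$. By (2.3), the moment series solves
$$\partial_tM=z\,\partial_z\big(zT(M)\big).$$
Hence $m=(m_1,\dots,m_k)$ solves a triangular system $\dot m=V(m)$, where $V$ is polynomial and does not depend on $m_k$.

Let $K\subset\mathbb R^k$ be the closure of the set of moment vectors of measures in $\mathcal P$. This set is convex. Nagumo's theorem [12] says that $K$ is forward invariant provided that $\ell(V(m))\ge0$ whenever a nonzero linear functional $\ell$ attains its minimum over $K$ at $m$. Invariance for all $k$ gives (I), by Stieltjes' theorem.

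Given such $\ell$ and $m$, the polynomial $P(x)=\ell(x,\dots,x^k)-\ell(m)$ is nonzero and nonnegative on $\mathbb R_+$. Take measures whose moment vectors tend to $m$, and let $\mu$ be a weak limit point. Its moments of order below $k$ agree with those of $m$, and $\int P\,d\mu=0$ by Fatou's lemma. So $\mu$ is supported on the zeros of $P$, and $V(m)$ can be computed from $\mu$.

Put $z=1/x$, $w=w(x)=M_\mu(z)$ and $u=zT(w)$. Also put
$$G(x)=\int\frac{d\mu(y)}{x-y}=z(1+w),\qquad H=-G'-G^2=z^2\big(zM_\mu'(z)-w(1+w)\big).$$
The Cauchy–Schwarz inequality gives $H\ge0$ on the real line, away from the atoms. The identity
$$T=(1+w)^2f'-w(1+w)T' \tag{3.6}$$
implies $z^2\,du/dz=G^2f'(w)+HT'(w)$. Integrating over a large circle, we get
$$\ell(V(m))=\frac1{2\pi i}\oint P(x)\big[G(x)^2f'(w(x))+H(x)T'(w(x))\big]\,dx. \tag{3.7}$$

Let $F$ be $f'$ or $T'$. The function $F(w(x))$ is analytic off $\mathbb R_+$ and at infinity, is real on the negative axis, and has nonpositive imaginary part on $\mathbb C^+$. Hence
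$$F(w(x))=F(0)+\int\frac{d\kappa_F(y)}{x-y}$$
for a compactly supported positive measure $\kappa_F$ on $\mathbb R_+$.

At each positive atom of $\mu$, the polynomial $P$ has a zero of order at least two. Let $q=\mu(\{0\})$. If $q=0$, then $PG^2$ and $PH$ are polynomials, and (3.7) equals
$$\int PG^2\,d\kappa_{f'}+\int PH\,d\kappa_{T'}\ \ge0. \tag{3.8}$$

If $q>0$, then $P(0)=0$ and $P'(0)\ge0$. Also $w(0)=q-1\in(-1,0]$, so $0$ lies outside the supports of both measures $\kappa_F$. The functions $PG^2$ and $PH$ may now have simple poles at $0$. By (3.6), these add to (3.8) the term
$$P'(0)\big[q^2f'(q-1)+q(1-q)T'(q-1)\big]=P'(0)\,T(q-1)\ge0.$$
This verifies Nagumo's condition. $\square$

### 3.3 The proof of theorem 3.3

On $\mathcal D$, the assumption gives
$$0<\arg z=\alpha-A(w)\le\arg w-\arg(1+w)<\pi. \tag{3.9}$$
We show that $z$ is a global coordinate on $\mathcal D$.

**Claim.** *Take a sequence in $\mathcal D$ with $\arg z\ge\delta>0$ and $z\to z^*\in\mathbb C^+\cup\{0\}$. A subsequence converges to a point of $\mathcal D$ if $z^*\ne0$, and to $(0,0)$ if $z^*=0$.*

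*Step 1: bounds.* By (3.9), $w$ lies in the closure $\Lambda$ of
$$\{v\in\mathbb C^+:\arg v-\arg(1+v)\ge\delta\}.$$
This is a compact circular segment meeting $\mathbb R$ in $[-1,0]$. On $\Lambda$, the function $T$ is continuous and vanishes only at $-1$. Hence $u=zT(w)$ is bounded. Also $\arg(1+w)\le\pi-\delta$, so (2.6) gives
$$\delta\le\alpha\le2\pi-\delta. \tag{3.10}$$

The $w_j$ are bounded too. Otherwise both tend to infinity along a subsequence, one of them with real part bounded below. For that index $j$, eventually $|1+cw_j|\ge\frac12$ for all $c\in[0,1]$, and $z_j$ stays away from $0$. This would force $|u|\to\infty$.

Pass to a subsequence along which all the variables converge, the $z_j$ in the Riemann sphere. Mark the limits with a star. Then $w_j^*=M_{\mu_j}(z_j^*)$, where $M_{\mu_j}$ is a real rational function with value $-1$ at infinity. Below, $\{j,k\}=\{1,2\}$.

*Step 2: we cannot have both $z_k^*=0$ and $w^*=-1$.* Suppose both hold. The function $\varphi$ is bounded near $-1$, and has a limit $p\ge0$ at $-1$ along $(-1,0)$. By Lindelöf's theorem, it has the same limit in every sector $|\arg(1+v)|\le\pi-\delta'$.

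Let $m$ be the mean of $\mu_k$. Then $w_k=(m+o(1))u$, and so
$$\frac{1+w_j}{1+w}=1-(m+o(1))z\varphi(w)\longrightarrow q:=1-mpz^*.$$
Either $q=1$ or $q\in\mathbb C^-$. In both cases, $w_j$ tends to $-1$ within one of these sectors.

The ratio $\varphi(w)/\varphi_j(w_j)$ has a finite limit $L\ge0$. If $\varphi_j=1$, then $L=p$. If $\varphi_j=\varphi$, then $L=1$. The latter is clear when $p>0$. When $p=0$, it follows from $q=1$ and the bound
$$|\varphi'(v)/\varphi(v)|\le1/\operatorname{dist}(v,(-\infty,-1]).$$
Consequently
$$z_j=z\,\frac{(1+w)\varphi(w)}{(1+w_j)\varphi_j(w_j)}\longrightarrow\frac{Lz^*}{1-mpz^*}\in\mathbb C^+\cup\{0\}.$$
But $M_{\mu_j}$ does not take the value $-1$ on this set, which is a contradiction.

*Step 3: the case $z^*=0$.* Here $u^*=0$. If $z_j^*\ne0$, then $(1+w_j)\varphi_j(w_j)\to0$, so $w_j^*\in(-\infty,-1]$. This cannot happen for both indices, since $w^*\in\Lambda$. If it happens for exactly one, then $z_k^*=0$ and $w^*=w_j^*=-1$, contrary to step 2. Hence $z_1^*=z_2^*=0$.

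*Step 4: the case $z^*\in\mathbb C^+$.* We first exclude limits $z_j^*\in[0,\infty]$, for which $w_j^*$ is real.

- If $z_j^*=0$, then $u^*=0$ and so $w^*=-1$. This contradicts step 2.
- If $z_j^*\in(0,\infty]$ and $w_j^*>-1$, then $z_j^*$ is finite and $u^*>0$. This contradicts (3.10).

These two cases also show that neither $w_1^*$ nor $w_2^*$ lies in $\mathbb R_+$. The remaining case is $w_j^*\le-1$. Then $w_k^*=w^*-w_j^*$ lies in $\mathbb C^+\cup\mathbb R_+$, and hence in $\mathbb C^+$. Lemma 2.3(2) and (3.1) give $A(w^*)\ge B(w_k^*)\ge\alpha^*$. This contradicts $\alpha-A(w)\ge\delta$.

Thus $z_1^*,z_2^*\in\mathbb C\setminus\mathbb R_+$. In particular $u^*\neq0$, so $w^*\ne-1$.

Suppose that $w^*\in(-1,0]$. Then $\alpha^*=\arg z^*<\pi$, so neither $w_j^*$ is real. Their sum is real, so they are $v$ and $\overline{v'}$ for some $v,v'\in\mathbb C^+$. By (3.1), $B(v)+B(v')\ge2\pi$. On the other hand,
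$$\arg(1+v)<\arg(v-w^*)=\pi-\arg v',$$
and likewise with $v$ and $v'$ exchanged. By (2.6), $B(v)+B(v')<2\pi$, a contradiction.

Hence $w^*\in\mathbb C^+$. The limit belongs to $\mathcal X$, and therefore to its component $\mathcal D$. This proves the claim.

The claim shows that $z:\mathcal D\to\mathbb C^+$ is proper. Since $\mathbb C^2$ contains no compact analytic curve, $z$ makes the normalization of $\mathcal D$ a finite branched covering of $\mathbb C^+$. For small $z$ with $\arg z\ge\delta$, the claim puts the whole fibre near $(0,0)$. There the local solution is the only solution. The covering therefore has degree one.

So $w$ is an analytic function of $z\in\mathbb C^+$ which continues $M$. By (3.9) and lemma 2.1, the outcome belongs to $\mathcal P$. $\square$

### 3.4 The proof of theorem 3.4

If neither $w_j$ lies in $\mathbb C^-$, the conclusion follows from (3.1) and lemma 2.3, parts 1 and 3.

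Suppose that $w_2\in\mathbb C^-$, so that $w_1\in\mathbb C^+$. Put $\zeta=-w_2$. The estimate preceding (3.1), applied at $\bar z_2$, gives $2\pi-\alpha\le\arg\bar w_2+r_2\pi$. Equivalently,
$$\alpha\ge\arg\zeta+(1-r_2)\pi.$$
On $\mathbb C^+$ we have $\arg f'-B\in(-\pi,0)$, by lemma 2.3(1). Wherever $B\ge\alpha$, the assumption on $f'$ therefore gives
$$-\pi<\arg\zeta+\arg f'-B<0.$$
It follows that $\frac d{dt}B(w+t\zeta)=\operatorname{Im}(\zeta f'/f)$ is negative whenever $B(w+t\zeta)\ge\alpha$. At $t=1$ the value is $B(w_1)\ge\alpha$. Moving back to $t=0$ gives $B(w)\ge\alpha$.

Suppose finally that $w_1\in\mathbb C^-$. For (III), exchange the two indices. For (II), we have $\alpha\le\arg w_2<\pi$. As above, we also have $\alpha\ge\arg(-w_1)$. Thus both $w_1$ and $w_2$ lie in the half-plane $\operatorname{Im}(e^{-i\alpha}v)\ge0$. So does $w$, and $B(w)\ge\arg w\ge\alpha$. $\square$

### 3.5 The proof of theorem 3.5

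We use the following case of Siciak's cross theorem [15, 10]. Let $U$ be a disc centred on $\mathbb R$, and let $E$ be a disc contained in a domain $G\subset\mathbb C$. Suppose that $F$ is analytic on $U\times E$, and that $F(b,\cdot)$ continues to $G$ for each real $b\in U$. Then these continuations are the restriction of an analytic function on a neighbourhood of $(U\cap\mathbb R)\times G$ in $\mathbb C^2$.

Let $M_b$ be the moment series of $\delta_1\boxplus_\nu\delta_b$. By (2.2), $M_b(\zeta)$ is jointly analytic near each point $(b_0,0)$. Apply the cross theorem with $G=(\mathbb C\setminus\mathbb R_+)\cup E$, where $E$ is a small disc about $0$. It shows that $M_b(\zeta)$ is real-analytic on $(0,\infty)\times(\mathbb C\setminus\mathbb R_+)$.

At each point of $\mathcal S$, one of the $v_j$ lies in $\mathbb C^+$. So $\mathcal S$ is a real-analytic manifold, by lemma 2.3(1). On it, put $\zeta=f(v_1)/T(v)$. This number has argument $B(v_1)-A(v)\in(0,2\pi)$. Hence $M_b(\zeta)-v$ is a real-analytic function on $\mathcal S$.

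Near $(0,0)$, with $b$ bounded, the number $u=f(v_1)=\zeta T(v)$ satisfies $v=f^{-1}(u)+f^{-1}(bu)$. Uniqueness in (2.2) gives $M_b(\zeta)=v$ there. By analyticity, this identity holds on every principal component. Since $v\in\mathbb C^+$, it forces $\zeta\in\mathbb C^+$. Then (2.4) yields
$$B(v_1)-A(v)=\arg\zeta\le B(v)-A(v),$$
which is (3.2).

For the second assertion we map $\mathcal D$ into $\mathcal S$. The function
$$Q(v)=\frac{\pi-B(v)}{\operatorname{Im}v}$$
extends real-analytically to $\Omega$. On $(-1,0)$ it equals $-1/v-\int c(1+cv)^{-1}d\rho(c)$. Its derivative with respect to $\operatorname{Re}v$ is positive throughout $\Omega$. Along a nonreal horizontal line, $Q$ increases to $\pi/|\operatorname{Im}v|$. Along $(-1,0)$ it increases to $+\infty$.

Similarly, $q_j=(\pi-\arg u_j)/\operatorname{Im}w_j$ extends continuously to all $z_j\in\mathbb C\setminus\mathbb R_+$. Indeed, numerator and denominator are harmonic and vanish on the negative axis, where $M_{\mu_j}'>0$. We have $q_j<\pi/|\operatorname{Im}w_j|$, and (3.1) says that $q_j\ge Q(w_j)$. So there is a unique $v_j\in\Omega$ with
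$$\operatorname{Im}v_j=\operatorname{Im}w_j,\qquad Q(v_j)=q_j,$$
and it satisfies $\operatorname{Re}v_j\ge\operatorname{Re}w_j$. By the implicit function theorem, $v_j$ depends continuously on $z_j$.

On $\mathcal D$ we now have $B(v_1)=B(v_2)=\alpha>A(w)\ge A(v)$. Thus $\mathcal D$ is mapped into a single component of $\mathcal S$.

To see that this component is principal, follow the local solution with $z=iy$, $y\downarrow0$. Then $\alpha\to\pi/2$, and both $\operatorname{Im}v_j$ are of exact order $y$. By (2.6), $\alpha/2\le\arg v_j\le\alpha$. So both $|v_j|$ are of exact order $y$, and $b$ stays bounded.

Now (3.2) and lemma 2.3(1) give $B(w)\ge B(v)\ge\alpha$ on $\mathcal D$. $\square$

## 4 Examples, and comparison with the Marchenko–Pastur laws

### 4.1 The proof of theorem 1.2, part 1

If (I) holds, then $(1+cw)^r$ is a Pick function which is positive on $(-1,0)$. This forces $c\le1$ and $r\le1$. It remains to prove (III) for these parameters.

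First let $c=1$, and put $s=1+r$. We use the fixed point method of [3], after a power substitution like the one in the formal subordination identity of [8]. We may assume $\mu_1,\mu_2\ne\delta_0$. On the half-plane $\Pi=\{-r\pi/s<\arg\omega<\pi/s\}$, define
$$h_j(\omega)=-\omega\,\frac{M_{\mu_j}(-\omega^{-s})}{1+M_{\mu_j}(-\omega^{-s})}.$$
By (2.4) and reflection,
$$\arg h_j(\omega)\ \text{ lies between }\ \arg\omega\ \text{ and }\ -r\arg\omega. \tag{4.1}$$
Since $r\le1$, the function $h_j$ maps $\Pi$ into itself. It is $O(|\omega|^{-r})$ at infinity, and hence bounded on $\xi+\Pi$ for each $\xi\in\Pi$.

The map $\omega\mapsto\xi+h_2(\xi+h_1(\omega))$ therefore sends $\Pi$ into a compact subset of $\Pi$. Its iterates converge to a unique fixed point $\omega_1$, which is analytic in $\xi$. Put
$$\omega_2=\xi+h_1(\omega_1),\qquad h=h_1(\omega_1)+h_2(\omega_2),\qquad F=\xi+h.$$
Set $z=-\xi^{-s}$, $z_j=-\omega_j^{-s}$ and $w_j=M_{\mu_j}(z_j)$. Then $F=\omega_j+h_j(\omega_j)=\omega_j/(1+w_j)$, and $w=w_1+w_2$ satisfies $1+w=\xi/F$. For large $\xi$ this gives
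$$z_j(1+w_j)^s=-F^{-s}=z(1+w)^s.$$
So $w$ agrees with the local solution, and $w/(1+w)=-h/\xi$.

The points $z\in\mathbb C^+$ correspond to $\theta=\arg\xi\in(0,\pi/s)$. The cone $-r\theta\le\arg\omega\le\theta$ has opening less than $\pi$, and (4.1) shows that each $h_j$ preserves it. Iterating from $\xi$, we see that it contains $\omega_1$, $\omega_2$ and $h$. Hence
$$\arg z=\pi-s\theta\le\arg\frac{w}{1+w}\le\pi.$$
The last inequality is strict by the open mapping theorem. Lemma 2.1 now gives (III) for $c=1$.

For $c<1$ we use the test on point masses. The $S$-transform of $\delta_1\boxplus_\nu\delta_b$ is
$$S(w)=C^{-1}(w)/f(w),\qquad C(u)=f^{-1}(u)+f^{-1}(bu).$$
Replacing $\varphi(w)$ by $\varphi(cw)$ replaces $S(w)$ by $S(cw)$. This is the $S$-transform of the compression of the original measure by a free projection of trace $c$ [13]. That compression lies in $\mathcal P$, so theorem 1.1(3) applies. $\square$

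### 4.2 The proof of theorem 1.2, parts 2 and 3

For part 2, write
$$f'=\varphi\,(1+g),\qquad g(w)=\int\frac{cw}{1+cw}\,d\rho(c).$$
We have $\operatorname{Im}g\ge0$ on $\mathbb C^+$. In the variable $-1/c$, the function $r-g$ is the Cauchy transform of a compactly supported $C^1$ density. Hence $\sup_{\mathbb C^+}|g|$ is at most a constant, depending on $J$, times the $C^1$ norm of the density of $\rho$. When that norm is small,
$$0\le\arg f'\le r\pi+\arcsin\big(\sup|g|\big)<(1-r)\pi.$$
Theorems 3.3 and 3.4, followed by approximation in moments, give (III).

For part 3, first take
$$\varphi(w)=\tfrac12(1+w)+\tfrac12(1+w/2)^{1/2}.$$
The conditions in theorem 1.1(1) are convex in $\varphi$, so (I) holds by part 1. The boundary argument of $\varphi$ equals $\pi$ just to the right of $-2$, and is smaller than $\pi$ on $(-\infty,-2)$. For a geometric mixture it would be nonincreasing. Hence (II) fails.

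Next define $\nu$ by $f(0)=0$ and
$$f'(w)=(1+w)^{1/2}(1+w/2)^{1/2}.$$
Then $f'$ is a Pick function and $\varphi>0$ on $(-1,0)$. In the formula
$$\frac{f(w)}{f'(w)}=\int_0^1\frac{wf'(tw)}{f'(w)}\,dt,\qquad w\in\mathbb C^+,$$
the integrand has argument in $(0,\arg w]$. By lemma 2.2, $\nu$ is a geometric mixture, so (II) holds. We show that (3.2) fails.

Let $\Gamma$ be the closed upper semicircle joining $0$ to $-5$. The function $f$ continues from $\mathbb C^+$ to a neighbourhood of $\Gamma$. At $-5$ it satisfies
$$\operatorname{Im}f<0,\qquad f'=-\sqrt6,\qquad f''=\frac7{4\sqrt6}.$$
Also $f''(0)=3/4$. For small $b>0$ and $v\in\Gamma$, solve
$$v_1+v_2=v,\qquad v_2=f^{-1}(bf(v_1)),$$
with $f^{-1}$ the local inverse at $0$. The solution has $v_2=O(b|v|)$. Expansion in $b$ gives
$$E(v):=\log\frac{f(v)}{f(v_1)}=bf'-\frac{b^2}2\Big[f'^2+f\,\big(f''+\tfrac34f'\big)\Big]+O(b^3),$$
where the functions on the right are evaluated at $v$. Since $f''+\frac34f'<0$ at $-5$, we have $\operatorname{Im}E(-5)<0$ for small $b$.

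We check that $(v_1,v_2)\in\mathcal S$ for all $v\in\Gamma\cap\mathbb C^+$, when $b$ is small. First, $v_1\in\mathbb C^+$. Near $-5$ this follows from $\operatorname{Im}v_2<0$, and elsewhere from $v_2=O(b|v|)$. Next, $f(v_2)=bf(v_1)$ gives $v_2\in\Omega$ and $B(v_2)=B(v_1)$. Finally,
$$B(v_1)-A(v)=\arg v-\arg(1+v)-\operatorname{Im}E(v)>0.$$
Indeed, on $\Gamma$ we have $\arg v-\arg(1+v)\ge a_1|v+5|$ and $\operatorname{Im}E(v)\le a_2b|v+5|$, with positive constants $a_1,a_2$ independent of $b$.

This path tends to $(0,0)$ with $b$ fixed, so it lies in a principal component. Near its other end, $B(v)-B(v_1)=\operatorname{Im}E(v)<0$. By theorem 3.5, (III) fails. $\square$

### 4.3 The proof of theorem 1.3

Suppose the supports shrink to $\{1\}$. Then the measure $\kappa$ in (3.4), taken with $D_1(u)=u$, equals $2c\,\delta_1$ for some $c\ge0$. Hence $f'(w)=1+2cw$ and $\varphi(w)=1+cw$. Positivity of $\varphi$ on $(-1,0)$ gives $c\le1$.

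The converse is trivial for $\nu=\delta_1$. For $\nu=\mu_c$, use the matrix model behind (1.1) with $\sigma^2=t$. By Weyl's inequality, the limiting singular values lie within $\sqrt t\,(1+\sqrt c)$ of $1$. $\square$

## 5 Unbounded measures and Boolean stable laws

Ryan and Debbah proposed extending their approach to unbounded measures, along the lines of Bercovici and Voiculescu [6]. Every convolution found above has such an extension.

**Theorem 5.1.** *Assume (III). Then $\boxplus_\nu$ extends uniquely to a weakly continuous operation on all probability measures on $\mathbb R_+$. The extension is commutative and associative. With $C_\mu$ defined by (2.1) on an interval $(-\delta,0)$, it satisfies $C_{\mu_1\boxplus_\nu\mu_2}=C_{\mu_1}+C_{\mu_2}$.*

*Proof.* For $z<0$, put $M_\mu(z)=\int zx(1-zx)^{-1}d\mu(x)$. Then $|zM_\mu'(z)|\le|M_\mu(z)|$. A family of measures is tight exactly when $M_\mu(z)\to0$ uniformly as $z\uparrow0$.

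For a tight family, the derivative of $zT(M_\mu(z))$ thus tends uniformly to $1$. So (2.1) defines real-analytic functions $C_\mu$ on a common interval $(-\delta,0)$. They tend uniformly to $0$ at $0$, and their values depend continuously on $\mu$.

Let $\mu_j^n\in\mathcal P$ converge weakly to $\mu_j$. Put $C_n=C_{\mu_1^n}+C_{\mu_2^n}$ and $\tau_n=\mu_1^n\boxplus_\nu\mu_2^n$. The identity
$$M_{\tau_n}\big(u/T(C_n(u))\big)=C_n(u)$$
holds near $0$. By real analyticity, it holds on an interval $(-\delta,0)$ independent of $n$. Hence $(\tau_n)$ is tight.

Every limit point satisfies the same identity with $C_{\mu_1}+C_{\mu_2}$ in place of $C_n$. This determines its transform $M$ on an interval, and so determines the measure. Thus $\tau_n$ converges to a limit depending only on $\mu_1,\mu_2$. Continuity follows by a diagonal argument, and the algebraic properties pass to the limit. $\square$

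For $0<s\le2$, the symmetric Boolean $s$-stable law is characterized by $M(-iy)=-y^s/(1+y^s)$ for $y>0$. Let $Y$ have this law, and let $X\ge0$ be independent of $Y$ with law $\mu$. Denote the law of $X^{1/s}Y$ by $\Phi_s(\mu)$. These scale mixtures were studied by Arizmendi and Hasebe [1].

**Theorem 5.2.** *Let $0<s\le2$. The class of all measures $\Phi_s(\mu)$ is closed under $\boxplus$ if and only if $s\ge1$. In that case, with $S_\nu(w)=(1+w)^{1-s}$,*
$$\Phi_s(\mu_1)\boxplus\Phi_s(\mu_2)=\Phi_s(\mu_1\boxplus_\nu\mu_2).$$

The endpoint cases are not new. For $s=2$ the class consists of all symmetric laws, and for $s=1$ it consists of the scale mixtures of the Cauchy law. The main content is the range $1<s<2$.

*Proof.* Here $T(w)=(1+w)^s$ and $M_{\Phi_s(\mu)}(-iy)=M_\mu(-y^s)$. Comparing (2.1) with the definition of $R$ gives
$$R_{\Phi_s(\mu)}(-iy)=C_\mu(-y^s)\qquad\text{for small }y>0.$$
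For unbounded measures, $R$ on such a segment still determines the measure and is additive under $\boxplus$ [6]. For $s\ge1$, the assertion therefore follows from theorems 1.2 and 5.1, with $\boxplus_\nu=\boxplus$ when $s=1$.

Suppose that the class is closed for some $s<1$, and let $\mu_1,\mu_2\in\mathcal P$. Then some probability measure $\mu$ on $\mathbb R_+$ satisfies $C_\mu=C_{\mu_1}+C_{\mu_2}$ on an interval $(-\delta,0)$. So $M_\mu$ agrees to the left of $0$ with the analytic germ in (2.2). Differentiation and monotone convergence show that the coefficients of this germ are the moments of $\mu$. Hence $\mu\in\mathcal P$, and (III) holds. But $\varphi(w)=(1+w)^{s-1}$ is not a Pick function, which contradicts theorem 3.1 and (2.5). $\square$

## 6 Further work

We have not found a closed-form description of the measures $\rho$ which satisfy (3.2). Theorem 1.2(3) shows that such a description must go beyond the Pick condition on $f'$.

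By theorem 1.3, the new convolutions cannot come from a matrix model in which weak noise has small operator norm. Theorem 5.2 realizes one family of them through sums of free unbounded operators. It would be interesting to find operator or random matrix models for the others.
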